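# A TRUST REGION OPTIMALITY TEST with a CONSTANT GAP for the ORTHOGONAL RELAXATION of the QUADRATIC ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing $\operatorname{tr}(AXBX^t+2CX^t)$ over the orthogonal matrices, with $A,B$ real symmetric, is NP-hard. We show that one test, decidable in polynomial time, nevertheless characterizes global optimality up to a factor independent of the dimension, the spectra and the rank of $C$. Given a factorization of $C$, the test assigns a number $\kappa$ to each stationary point. The condition $\kappa\le1$ is necessary for global optimality. The condition $\kappa\le1/5$ is sufficient and implies strong Lagrangian duality. The constant $1/5$ cannot be raised above $1/2$. Consequently, the semidefinite relaxation is exact whenever some orthogonal matrix is optimal after its residual is magnified five times. We also show that symmetric border perturbations give the exact optimum of a related problem, the maximization of the smallest eigenvalue of the residual.

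**Contents**

1. Introduction
2. Notation and Background
3. Optimality Conditions
4. Border Perturbations in the Loewner Order

*Key words and phrases.* Quadratic assignment problem, trust regions, optimality conditions, semidefinite relaxation, eigenvalue bounds.

## 1. Introduction

Let $A,B,C$ be real $n\times n$ matrices, with $A$ and $B$ symmetric. We study the problem

$$
(EP)\qquad \min\ f(X)=\operatorname{tr}(AXBX^t+2CX^t)\quad\text{s.t.}\quad XX^t=I .
$$

It is a relaxation of the quadratic assignment problem (QAP) and a matrix analogue of the trust region subproblem (TR).

For (TR), a single semidefiniteness test decides whether a stationary point is a global minimizer. Karisch, Rendl and Wolkowicz [13] sought the same theory for (EP), and for the problem (P) in which the constraint is relaxed to $XX^t\preceq I$. They proved a sufficient condition for (P) and conjectured that it is necessary. They also proposed eigenvalue bounds obtained by attaching borders to $A$ and $B$.

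The conjecture fails as stated (Example 3.1), and (EP) is now known to be NP-hard [6, 17]. We ask how close a tractable necessary condition can come to being sufficient. Our main result is that the gap is at most an absolute constant.

Fix a factorization $C=ab^t$, with $a,b\in\mathbb R^{n\times r}$. For orthogonal $X$, set

$$
\bar A=\begin{pmatrix}0&a^t\\a&A\end{pmatrix},\quad
\bar B=\begin{pmatrix}0&b^t\\b&B\end{pmatrix},\quad
\bar X=\begin{pmatrix}I_r&0\\0&X\end{pmatrix},\quad
\bar B_X=\bar X\bar B\bar X^t,
$$

and

$$
R=\bar A+\bar B_X,\qquad M=\bar A-\bar B_X. \tag{1.1}
$$

In the Frobenius norm, $\|R\|^2=\|\bar A\|^2+\|\bar B\|^2+2f(X)$. Thus (EP) minimizes the norm of the *residual* $R$.

For a symmetric matrix $W$ of order $r+n$ and a unit vector $v\in\mathbb R^n$, put $\hat v=(0,v)$ and

$$
V_v(W)=\|W\hat v\|^2-(\hat v^tW\hat v)^2 .
$$

Let $\kappa(X)$ be the least $\kappa\ge0$ such that

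$$
V_v(R)\le\kappa^2\,V_v(M)\quad\text{for all unit }v\in\mathbb R^n, \tag{1.2}
$$

with $\kappa(X)=\infty$ if there is none. For a stationary point $X$ we prove

$$
\kappa(X)\le\tfrac15
\ \Longrightarrow\ X\text{ is optimal with no duality gap}
\ \Longrightarrow\ X\text{ is optimal}
\ \Longrightarrow\ \kappa(X)\le1 .
$$

The number $\kappa(X)$ depends on the factorization, but these implications hold for every factorization. Condition (1.2) can be checked in polynomial time for rational data.

Multiplying $R$ by $\theta$, with $M$ fixed, multiplies $\kappa(X)$ by $\theta$. So every global minimizer of every instance has a Lagrangian certificate once its residual is divided by five. Conversely, an instance with a solution that survives a sixfold magnification of its residual can be solved to any accuracy in polynomial time. We do not determine the best factor for this test. We show that it lies between 2 and 5.

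Section 2 fixes notation and reviews earlier work. Section 3 proves the results above. Section 4 shows that the border perturbations of [13] are exact, for every $r$, when the objective is the smallest eigenvalue of $R$.

## 2. Notation and Background

### 2.1. Notation

The set of orthogonal $n\times n$ matrices is $\mathcal O$. We write $\langle P,Q\rangle=\operatorname{tr}PQ^t$, with norm $\|\cdot\|$, and $\|\cdot\|_2$ for the spectral norm. Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are in nonincreasing order. A scalar added to a matrix stands for that multiple of $I$. The trailing $n\times n$ block of a bordered matrix $W$ is $W_{22}$.

The map $W\mapsto V_v(W)^{1/2}$ is a seminorm, and

$$
\|(W-s)\hat v\|^2=V_v(W)+(\hat v^tW\hat v-s)^2\qquad(s\in\mathbb R). \tag{2.1}
$$

For $X\in\mathcal O$, let

$$
B_X=XBX^t,\qquad S=-(AXB+C)X^t=-(\bar A\bar B_X)_{22}.
$$

For every $n\times n$ matrix $H$,

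$$
f((I+H)X)=f(X)-2\operatorname{tr}SH^t+\operatorname{tr}AHB_XH^t. \tag{2.2}
$$

Hence $X$ is *stationary* on $\mathcal O$ exactly when $S$ is symmetric, or equivalently when $(MR-RM)_{22}=0$. In that case $(M^2-R^2)_{22}=4S$.

Following [2], we dualize both $YY^t=I$ and $Y^tY=I$. With symmetric multipliers $S_1,S_2$, the Lagrangian is

$$
\mathcal L(Y)=f(Y)+\operatorname{tr}S_1(YY^t-I)+\operatorname{tr}S_2(Y^tY-I).
$$

We say there is *no duality gap* if, for some $S_1,S_2$, the minimum of $\mathcal L$ over all $Y\in\mathbb R^{n\times n}$ equals the optimal value of (EP).

The corresponding semidefinite relaxation is conveniently written with a random matrix $\mathbf Y$:

$$
(SDP)\qquad \min\ \mathbb E f(\mathbf Y)\quad\text{s.t.}\quad
\mathbb E\,\mathbf Y\mathbf Y^t=\mathbb E\,\mathbf Y^t\mathbf Y=I .
$$

Its variables are the first and second moments of $\mathbf Y$, which form a positive semidefinite matrix of order $n^2+1$. For feasible $\mathbf Y$ we have $\mathbb Ef(\mathbf Y)=\mathbb E\mathcal L(\mathbf Y)$. So (SDP) is exact whenever there is no duality gap.

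### 2.2. A survey of the nonhomogeneous problem

When $C=0$, (EP) is solved by pairing the eigenvalues of $A$ and $B$ in opposite order. Strong duality holds in this case [2], and also for a suitable dual of (P) [1]. Keeping the row and column sums of a pure quadratic QAP creates a linear term of rank at most one [11]. Strong duality does not extend to general linear terms [20]. Chen and Xia [6] proved that (EP) is NP-hard already when $C$ has rank one. Shu [17] proved NP-hardness of another special case, the unbalanced Procrustes problem.

The closest positive results that we know are as follows. Eldén and Park [9] gave separate necessary and sufficient conditions for the unbalanced Procrustes problem. Cifuentes, Agarwal, Parrilo and Thomas [7] showed that, under regularity assumptions, semidefinite relaxations stay exact near instances with zero residual. Tang, Khoo, Lai and Lim [18] proved exactness on the Stiefel manifold when the singular values of the linear term are large enough. Theorem 3.2 needs no regularity or rank assumption, and its hypothesis is necessary up to a constant factor on each individual instance.

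Our algorithmic consequence is in the spirit of the stable instances of Bilu and Linial [5], though the perturbation is different.

## 3. Optimality Conditions

### 3.1. Necessary conditions

At an orthogonal minimizer $X$ of (P), Conjecture 3.1 of [13] would give

$$
\operatorname{tr}(AhBh^t+Shh^t)\ge0\quad\text{whenever } Xh^t+hX^t\preceq0. \tag{3.1}
$$

This fails even for $C=0$, for the same reason that one multiplier does not suffice in [2].

**Example 3.1.** Let $B=-A=\operatorname{diag}(2,1)$ and $C=0$. Then $f$ is concave, so (P) has an orthogonal minimizer. By eigenvalue pairing, $X=I$ is one. Here $S=\operatorname{diag}(4,1)$, and the left side of (3.1) is $2h_{12}^2-h_{21}^2$. It is negative at

$$
h=\begin{pmatrix}-1&0\\1&-1\end{pmatrix},
$$

although $h+h^t\prec0$.

We shall keep (3.1) only for the directions $h=-vv^tX$. For stationary $X$, define

$$
q(H)=\operatorname{tr}AHB_XH^t+\tfrac12\operatorname{tr}S(HH^t+H^tH).
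$$

From now on we use the abbreviations

$$
h=0_r\oplus H,\qquad \Delta=Mh-hM,\qquad G=\tfrac12(MR+RM)_{22}.
$$

**Lemma 3.1.** *Let $X$ be stationary and $\Phi$ symmetric. Take $S_1=\frac12S+\Phi$ and $S_2=X^t(\frac12S-\Phi)X$. Then, for every $H$,*

$$
\mathcal L((I+H)X)=f(X)+q(H)+\operatorname{tr}\Phi(HH^t-H^tH), \tag{3.2}
$$

$$
8q(H)=\|\Delta\|^2-\|Rh-hR\|^2+2\langle\Delta,Rh+hR\rangle-2\operatorname{tr}G(HH^t-H^tH). \tag{3.3}
$$

*In particular, $f((I+H)X)-f(X)=q(H)$ if $I+H\in\mathcal O$.*

**Proof.** For $Y=(I+H)X$ we have

$$
YY^t-I=H+H^t+HH^t,\qquad X(Y^tY-I)X^t=H+H^t+H^tH.
$$

Together with (2.2), this gives (3.2). Taking $\Phi=0$ gives the last assertion.

Since $\bar A=(R+M)/2$ and $\bar B_X=(R-M)/2$,

$$
4\operatorname{tr}AHB_XH^t=\langle Rh,hR\rangle-\langle Mh,hM\rangle+\langle Mh,hR\rangle-\langle Rh,hM\rangle .
$$

Since $4S=(M^2-R^2)_{22}$,

$$
4\operatorname{tr}S(HH^t+H^tH)=\|Mh\|^2+\|hM\|^2-\|Rh\|^2-\|hR\|^2 .
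$$

Therefore

$$
8q(H)=\|\Delta\|^2-\|Rh-hR\|^2+2\langle Mh,hR\rangle-2\langle Rh,hM\rangle.
$$

Now (3.3) follows from

$$
\langle\Delta,Rh+hR\rangle=\langle Mh,hR\rangle-\langle Rh,hM\rangle+\operatorname{tr}G(HH^t-H^tH).\qquad\square
$$

The next proof uses reflections, as in the classical argument for (TR), see [15].

**Theorem 3.1.** *If $X$ solves (EP), then $X$ is stationary and*

$$
v^tSv+(v^tAv)(v^tB_Xv)\ge0\quad\text{for all unit }v. \tag{3.4}
$$

*At a stationary point, (3.4) is equivalent to $\kappa(X)\le1$.*

**Proof.** A minimizer is stationary. At any stationary point, $H=-2vv^t$ satisfies

$$
q(H)=4\big(v^tSv+(v^tAv)(v^tB_Xv)\big)=V_v(M)-V_v(R).
$$

This proves the equivalence. Since $I+H\in\mathcal O$, we have $q(H)\ge0$ at a minimizer. $\square$

### 3.2. Sufficient conditions

We first turn (1.2) into a one-parameter family of matrix inequalities. The interval argument below is the one used for overdamped quadratic pencils, which goes back to Duffin [8].

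**Lemma 3.2.** *Condition (1.2) holds if and only if, for every $s\in\mathbb R$, there is a real number $d(s)$ with*

$$
\|(R-d(s))\hat v\|\le\kappa\|(M-s)\hat v\|\quad\text{for all }v\in\mathbb R^n. \tag{3.5}
$$

*In that case $d$ can be chosen $\kappa$-Lipschitz.*

**Proof.** If (3.5) holds, take $s=\hat v^tM\hat v$ and use (2.1) to obtain (1.2).

Conversely, assume (1.2). For unit $v$, put $m_v=\hat v^tM\hat v$, $r_v=\hat v^tR\hat v$ and

$$
w_v(s)=\big(\kappa^2V_v(M)-V_v(R)+\kappa^2(m_v-s)^2\big)^{1/2}.
$$

By (1.2), $w_v$ is real and $\kappa$-Lipschitz. Fix $s$, and let

$$
K(x)=\big((R-x)^2-\kappa^2(M-s)^2\big)_{22}.
$$

By (2.1), $v^tK(x)v=(x-r_v)^2-w_v(s)^2$. This is nonpositive exactly on the interval

$$
I_v=[\,r_v-w_v(s),\ r_v+w_v(s)\,].
$$

We claim that any two of these intervals meet. Otherwise some $x$ lies strictly between $I_v$ and $I_{v'}$, say with $r_v<x<r_{v'}$. The form $K(x)$ is positive at $v$ and at $v'$. After changing the sign of $v'$ if necessary, $v^tK(x)v'\ge0$. The form is then positive on the whole segment from $v$ to $v'$, which therefore avoids $0$. By continuity, some normalized point $y$ of the segment has $r_y=x$. But then $y^tK(x)y=-w_y(s)^2\le0$, a contradiction.

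Hence $d(s)=\sup_v\,(r_v-w_v(s))$ belongs to every $I_v$, which is (3.5). As a finite-valued supremum of $\kappa$-Lipschitz functions, $d$ is $\kappa$-Lipschitz. $\square$

Thus (1.2) is equivalent to the sentence

$$
\forall s\ \exists d:\quad \big(\kappa^2(M-s)^2-(R-d)^2\big)_{22}\succeq0 .
$$

Semidefiniteness is a sign condition on the coefficients of the characteristic polynomial. Here these coefficients are polynomials of degree at most $2n$ in the two variables $s,d$. For rational $M,R,\kappa$, the sentence can therefore be decided in polynomial time by quantifier elimination in a fixed number of variables [3].

We now prove the main theorem. The multipliers are built from a primitive of $d$, applied to the *bordered* matrix $M$. This primitive plays the role that the dual variables of a linear assignment problem play in [2].

**Theorem 3.2.** *Let $X$ be stationary, and suppose (1.2) holds with $0<\kappa\le1/5$. Then there are symmetric multipliers $S_1,S_2$ such that*

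$$
\mathcal L((I+H)X)\ \ge\ f(X)+\frac{1-5\kappa}{8}\,\|Mh-hM\|^2
\quad\text{for all }H\in\mathbb R^{n\times n}. \tag{3.6}
$$

*In particular, $X$ solves (EP) and there is no duality gap.*

**Proof.** Take a $\kappa$-Lipschitz function $d$ from Lemma 3.2. Define

$$
\psi(s)=\int_0^sd(x)\,dx,\qquad D=d(M),\qquad \Psi=\psi(M),\qquad \Phi=\tfrac14(G-2\Psi_{22}),
$$

and use the multipliers of Lemma 3.1. Fix $H$, and set

$$
P=Rh-hD,\qquad Q=hR-Dh,\qquad W=Dh-hD .
$$

Then

$$
Rh+hR=P+Q+Dh+hD,\qquad Rh-hR=P-Q-W. \tag{3.7}
$$

Let $u_j$ be an orthonormal eigenbasis of $M$, with eigenvalues $s_j$. The first $r$ coordinates of $hu_j$ vanish, so (3.5) applies to this vector:

$$
\|Pu_j\|=\|(R-d(s_j))hu_j\|\le\kappa\|(M-s_j)hu_j\|=\kappa\|\Delta u_j\| .
$$

We square and sum over $j$. The same argument for $h^t$ bounds $Q^t$. Thus

$$
\|P\|\le\kappa\|\Delta\|,\qquad \|Q\|\le\kappa\|\Delta\|. \tag{3.8}
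$$

By the parallelogram law, $\|P+Q\|^2\le4\kappa^2\|\Delta\|^2-\|P-Q\|^2$. Consequently

$$
\begin{aligned}
2\langle\Delta,P+Q\rangle&\ge-2\kappa\|\Delta\|^2-\frac{\|P+Q\|^2}{2\kappa}\\
&\ge-4\kappa\|\Delta\|^2+\frac{\|P-Q\|^2}{2\kappa}.
\end{aligned} \tag{3.9}
$$

Next we use Iyengar's estimate for the trapezoidal rule [12]:

$$
\Big|\psi(s)-\psi(s')-\tfrac12(s-s')\big(d(s)+d(s')\big)\Big|
\le\frac{\kappa^2(s-s')^2-(d(s)-d(s'))^2}{4\kappa}.
$$

Indeed, between $s'$ and $s$ the graph of $d$ lies in the parallelogram with slopes $\pm\kappa$ whose diagonal joins the two endpoints. The right side is half the area of this parallelogram.

Write $h_{ij}=u_i^thu_j$. In this basis, $\Delta$ has entries $(s_i-s_j)h_{ij}$, and $W$ has entries $(d(s_i)-d(s_j))h_{ij}$. Also,

$$
\begin{aligned}
\langle\Delta,Dh+hD\rangle&=\sum_{i,j}(s_i-s_j)\big(d(s_i)+d(s_j)\big)h_{ij}^2,\\
\operatorname{tr}\Psi_{22}(HH^t-H^tH)&=\sum_{i,j}\big(\psi(s_i)-\psi(s_j)\big)h_{ij}^2 .
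\end{aligned}
$$

Applying the trapezoidal estimate term by term gives

$$
2\langle\Delta,Dh+hD\rangle-4\operatorname{tr}\Psi_{22}(HH^t-H^tH)
\ge-\kappa\|\Delta\|^2+\frac{\|W\|^2}{\kappa}. \tag{3.10}
$$

We now combine (3.2) and (3.3). By the choice of $\Phi$, the terms containing $G$ cancel. With (3.7), (3.9) and (3.10), we obtain

$$
8\big(\mathcal L((I+H)X)-f(X)\big)\ge(1-5\kappa)\|\Delta\|^2
+\frac{\|P-Q\|^2}{2\kappa}+\frac{\|W\|^2}{\kappa}-\|P-Q-W\|^2 .
$$

Finally, $\|P-Q-W\|^2\le\frac32\|P-Q\|^2+3\|W\|^2$. Since $\kappa\le1/3$, the last three terms above have a nonnegative sum. This proves (3.6). The final assertion follows because $\mathcal L=f$ on $\mathcal O$. $\square$

### 3.3. Stable instances

Fix $X\in\mathcal O$, with $M,R$ as in (1.1). For $\theta>0$, the matrices

$$
\bar A_\theta=\tfrac12(\theta R+M),\qquad
\bar B_\theta=\tfrac12\bar X^t(\theta R-M)\bar X
$$

have zero leading blocks. They define a new instance $(EP_{X,\theta})$, in which the residual at $X$ is $\theta R$ and $M$ is unchanged. The original instance is $\theta=1$.

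**Corollary 3.1.**

(a) *If $X$ solves (EP), then it solves $(EP_{X,\theta})$ with no duality gap for all $0<\theta\le1/5$.*

(b) *If $X$ solves $(EP_{X,5})$, then it solves (EP) with no duality gap.*

**Proof.** Stationarity of $X$ does not depend on $\theta$, and passing to $(EP_{X,\theta})$ multiplies $\kappa(X)$ by $\theta$. Apply Theorem 3.1 and then Theorem 3.2. $\square$

The test also gives an explicit radius of exactness.

**Corollary 3.2.** *Let $\sigma=\min_{s\in\mathbb R}\sigma_n([\,B-s,\ b\,])$. A stationary point with $\|R\|_2\le\sigma/3$ solves (EP) with no duality gap.*

**Proof.** By (2.1), $V_v(\bar B_X)\ge\sigma^2$. Also $V_v(R)\le\sigma^2/9$. Since $M=R-2\bar B_X$,

$$
V_v(M)^{1/2}\ge2\sigma-\sigma/3\ge5V_v(R)^{1/2}.\qquad\square
$$

In the next theorem the matrix $X$ is only assumed to exist. It is not part of the input.

**Theorem 3.3.** *Let $A,B,a,b$ and $0<\varepsilon<1$ be rational. The following can be done in time polynomial in the input size and $\log(1/\varepsilon)$.*

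(a) *If some $X$ solves $(EP_{X,5})$, one can compute the optimal value of (EP) to within $\varepsilon$.*

(b) *If some $X$ solves $(EP_{X,6})$, one can compute, to accuracy $\varepsilon$, an orthogonal matrix whose value is within $\varepsilon$ of the optimum.*

**Proof.** The feasible set of (SDP) is bounded. It has an explicit strictly feasible point, with mean $0$ and covariance $I_{n^2}/n$. So the ellipsoid method finds a feasible $\eta$-optimal solution in time polynomial in the input size and $\log(1/\eta)$. Part (a) now follows from Corollary 3.1.

For (b), Theorem 3.1 shows that $X$ is stationary and that (1.2) holds with $\kappa=1/6$. Let $Y$ be the mean of an $\eta$-optimal solution, and let $H=YX^t-I$. Taking expectations in (3.6) and using Jensen's inequality gives $\|\Delta\|^2\le48\eta$.

By (3.7), (3.8) and $\|W\|\le\kappa\|\Delta\|$, we have $\|Rh-hR\|\le\|\Delta\|/2$. Hence $\|\bar B_Xh-h\bar B_X\|\le\|\Delta\|$. Conjugating by $\bar X$ shows that $K=X^tY-I$ satisfies

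$$
\|BK-KB\|\le\sqrt{48\eta},\qquad \|Kb\|\le\sqrt{48\eta}.
$$

Let $\mathcal K$ be the range of $Z=[b,Bb,\dots,B^{n-1}b]$, and let $\Pi=ZZ^+$ be the orthogonal projector onto it. Commuting $K$ past the powers of $B$ bounds $\|KZ\|$. The pseudoinverse $Z^+$ is rational of polynomial size. Therefore

$$
\|(Y-X)\Pi\|=\|K\Pi\|\le\delta:=2^{p}\sqrt\eta ,
$$

where $p$ is a polynomial in the input size.

For $\delta<1/4$, the polar factor $X_1$ of $Y\Pi$ is an isometry on $\mathcal K$, vanishes on $\mathcal K^\perp$, and satisfies $\|X_1-X\Pi\|\le2\delta$. The matrix

$$
X_1+(I-X_1X_1^t)X(I-\Pi)
$$

is within $4\delta$ of $X$. Its polar factor is an orthogonal extension of $X_1$ within $8\delta$ of $X$. So it suffices to minimize $f$ over all orthogonal extensions of $X_1$.

The space $\mathcal K$ is $B$-invariant and contains the range of $b$. This last problem is therefore, up to a constant, the homogeneous problem for the restriction of $B$ to $\mathcal K^\perp$ and the compression of $A$ to $(X_1\mathcal K)^\perp$. It is solved by pairing eigenvalues. A choice of $\eta$ with polynomially many bits gives the required accuracy, and the polar and spectral decompositions are needed only to polynomially many bits. $\square$

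Every matrix with $XX^t\preceq I$ is the leading block of an orthogonal matrix of order $2n$. Thus (P) is the instance of (EP) with data $A\oplus0$, $B\oplus0$, $C\oplus0$, and our results apply to it in that form.

### 3.4. A limit on the constant

**Theorem 3.4.** *For every $\kappa_0>1/2$, there is an instance of (EP) with a stationary point $X$ that satisfies $\kappa(X)<\kappa_0$ and is not optimal.*

**Proof.** We construct Hermitian $M,R$ and then regard the complex space as a real one. This preserves $V_v$, turns unitary matrices into orthogonal ones, and doubles the real Frobenius inner product.

Choose $\theta\in(1/2,\kappa_0)$. Choose an even continuous function $\chi:[-\pi,\pi]\to[0,1]$, vanishing near $0$ and $\pm\pi$, such that

$$
\rho_\infty:=\frac1\pi\int_{-\pi}^{\pi}\chi(k)\sin^2k\,dk>\frac1{2\theta}.
$$

Let $T$ be the cyclic shift $e_j\mapsto e_{j+1}$ on $\mathbb C^{2m}$, with coordinates indexed modulo $2m$. We identify a function of $k$ with the corresponding function of $T=e^{ik}$. Put

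$$
M=\cos k,\qquad R=\tau\chi(k)\sin k,\qquad \tau=\theta\pi/m.
$$

The coordinates $1,\dots,m-1$ form the trailing block, and the others form the border. Setting the leading blocks of $M$ and $R$ to zero changes none of the quantities in (1.2), (3.3) or the stationarity condition. We obtain an instance with $\bar A=(R+M)/2$ and $\bar B=(R-M)/2$. The point $X=I$ is stationary because the two circulant matrices commute.

*The bound on $\kappa$.* Fix a small $\eta>0$. Choose a trigonometric polynomial $0\le\varphi\le1$ that is at least $1-\eta$ on the positive half of the support of $\chi$, and at most $\eta$ on the negative half. Let $L=1+\deg\varphi$.

For a unit vector $v$, write $[F]=\hat v^*F\hat v$. Put $s=[\cos k]=\cos k_0$, with $k_0\in[0,\pi]$. Define

$$
u=|e^{ik}-e^{ik_0}|^2,\quad w=|e^{ik}-e^{-ik_0}|^2,\quad
F_1=\tfrac14w\varphi,\quad F_2=\tfrac14u(1-\varphi).
$$

Then $(\cos k-s)^2=uw/4=uF_1+wF_2$.

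By the Fejér–Riesz theorem, $F_1=|g(e^{ik})|^2$ for a polynomial $g$ of degree at most $L$. The vector $y=g(T)\hat v$ is supported on $m+L-1$ consecutive coordinates. For $m\ge L$, the smallest eigenvalue of the second difference matrix gives

$$
[uF_1]=\|(T-e^{ik_0})y\|^2\ge\sum_j(|y_{j+1}|-|y_j|)^2\ge\lambda[F_1],
\qquad \lambda=4\sin^2\frac{\pi}{2(m+L)}.
$$

In the same way $[wF_2]\ge\lambda[F_2]$. Hence $V_v(M)\ge\lambda[F_1+F_2]$.

On the positive half of the support of $\chi$, we have $F_1\ge(1-\eta)\sin^2\frac{k+k_0}2$, and $|k-k_0|$ is at most a constant times $|\cos k-s|$. The negative half is symmetric, with $F_2$ in place of $F_1$. So there is a constant $c$, depending only on $\chi$ and $\eta$, such that

$$
\chi^2\sin^2k\le\frac{1+\eta}{1-\eta}(F_1+F_2)+c(\cos k-s)^2 .
$$

It follows that

$$
\kappa(I)^2\le\tau^2\Big(\frac{1+\eta}{(1-\eta)\lambda}+c\Big)
\ \longrightarrow\ \theta^2\,\frac{1+\eta}{1-\eta}\qquad(m\to\infty).
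$$

Thus $\kappa(I)<\kappa_0$ for small $\eta$ and large $m$.

*A better point.* Let $\omega=e^{-2\pi i/m}$ and $I+H=\operatorname{diag}(\omega,\dots,\omega^{m-1})$. Then $HH^*=H^*H$. The only nonzero entries of $\Delta$ join the coordinates $j$ and $j+1$, for $0\le j<m$. There we have $M_{j+1,j}=1/2$ and $R_{j+1,j}=-i\tau\rho_m/2$, where the Riemann sums $\rho_m$ tend to $\rho_\infty$. Summing over these pairs gives

$$
\|\Delta\|^2=2m\sin^2\frac\pi m,\qquad
\operatorname{Re}\langle\Delta,Rh+hR\rangle=-m\tau\rho_m\sin\frac{2\pi}m .
$$

By (3.3), in the real form of the instance,

$$
8q(H)\le4m\Big(\sin^2\frac\pi m-\tau\rho_m\sin\frac{2\pi}m\Big)
=\frac{4\pi^2}{m}\big(1-2\theta\rho_\infty+o(1)\big).
$$

This is negative for large $m$, so $X=I$ is not optimal. $\square$

## 4. Border Perturbations in the Loewner Order

As in [13], let $\bar A(\alpha)$ and $\bar B(\beta)$ be the bordered matrices with symmetric $r\times r$ leading blocks $\alpha$ and $\beta$. The bound of [13] pairs their eigenvalues in opposite order and optimizes over the leading blocks. We show that this procedure is exact for a one-sided Loewner bound on the residual. The result concerns the smallest eigenvalue of the residual, and does not give the value of (EP).

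### 4.1. A pencil lemma

Let $J=I_n\oplus(-I_n)$, and let $n_+(W)$ be the number of positive eigenvalues of $W$. The next lemma is a consequence of the standard theory of indefinite inner products [10]. Its complex counterpart also follows from the theorem of Li and Sze on higher rank numerical ranges [14]. We include a proof of the real case.

**Lemma 4.1.** *Let $N$ be symmetric of order $2n$. There is $X\in\mathcal O$ with $[I\ \ X]\,N\,[I\ \ X]^t\succeq0$ if and only if $\lambda_n(N-sJ)\ge0$ for all real $s$.*

**Proof.** The form $J$ vanishes on the $n$-dimensional space $\{(x,X^tx):x\in\mathbb R^n\}$. This proves necessity. Conversely, every $n$-dimensional space on which $J$ vanishes has this form for some $X\in\mathcal O$. So we must find such a space on which $N$ is nonnegative.

By compactness of $\mathcal O$, we may add to $N$ an arbitrarily small positive definite matrix. A generic choice makes the eigenvalues of $JN$ distinct, and now $n_+(N-sJ)\ge n$ for all $s$. Eigenvectors for different eigenvalues are orthogonal for both bilinear forms $J$ and $N$. Each eigenvector $w$ has $w^tJw\ne0$.

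Suppose $Nw=\mu Jw$ with $\operatorname{Im}\mu>0$, and scale $w$ so that $w^tJw=-i$. At the real vector $\operatorname{Re}(\zeta w)$, the forms $J$ and $N-sJ$ take the values

$$
\tfrac12\operatorname{Im}\zeta^2\qquad\text{and}\qquad\tfrac12\operatorname{Im}\big(\zeta^2(\mu-s)\big).
$$

Both therefore have signature $(1,1)$ on this real plane. At $\operatorname{Re}w$, the form $J$ vanishes and $N$ is positive.

Suppose there are $c$ such planes. Scale the real eigenvectors so that $w^tJw=\pm1$. There are $n-c$ of each sign. Denote their eigenvalues by $p_1>\dots>p_{n-c}$ for the sign $+$, and by $q_1>\dots>q_{n-c}$ for the sign $-$. Then

$$
n\le n_+(N-sJ)=c+\#\{j:p_j>s\}+\#\{j:q_j<s\}.
$$

Taking $s=q_j$ gives $p_j>q_j$. At the sum of the two corresponding eigenvectors, $J$ vanishes and $N$ takes the value $p_j-q_j>0$.

These $n-c$ sums and the $c$ vectors $\operatorname{Re}w$ are mutually orthogonal for both forms. They span the required space. $\square$

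### 4.2. Exactness of the parametric bound

For $r=0$ the following theorem is Weyl's monotonicity principle [4] together with its elementary converse. Other converses, with no fixed subspace, are given in [19]. For (TR), exactness of a parametric border is due to Rendl and Wolkowicz [16].

**Theorem 4.1.** *For all symmetric $\alpha,\beta$,*

$$
\begin{aligned}
&\max_{X\in\mathcal O}\ \lambda_{\min}\big(\bar A(\alpha)+\bar X\bar B(\beta)\bar X^t\big)\\
&\qquad=\inf_{\gamma=\gamma^t}\ \min_{1\le k\le n+r}
\Big\{\lambda_k\big(\bar A(\alpha+\gamma)\big)+\lambda_{n+r+1-k}\big(\bar B(\beta-\gamma)\big)\Big\}.
\end{aligned}
$$

*For rational data, this value can be computed to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

**Proof.** The matrix on the left is unchanged when $(\alpha,\beta)$ is replaced by $(\alpha+\gamma,\beta-\gamma)$. So Weyl's principle gives "$\le$".

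Adding a multiple of $I$ to $\bar A(\alpha)$ shifts both sides equally. It therefore suffices to assume that the right side is positive and to show that the left side is nonnegative.

Take $k=1$ and $\gamma=\tau uu^t$, with $u$ a unit vector. As $\tau\to\infty$, the expression in braces tends to $u^t(\alpha+\beta)u$. Hence $\Gamma=\alpha+\beta\succ0$. Put

$$
c=\begin{pmatrix}a\\b\end{pmatrix},\qquad N=(A\oplus B)-c\,\Gamma^{-1}c^t .
$$

By a Schur complement,

$$
\bar A(\alpha)+\bar X\bar B(\beta)\bar X^t\succeq0
\iff [I\ \ X]\,N\,[I\ \ X]^t\succeq0. \tag{4.1}
$$

Let $s$ be such that $A-s$ and $B+s$ are nonsingular, and define

$$
F_A=\alpha-s-a^t(A-s)^{-1}a,\qquad F_B=\beta+s-b^t(B+s)^{-1}b .
$$

Computing the inertia of

$$
\begin{pmatrix}\Gamma&c^t\\c&(A-s)\oplus(B+s)\end{pmatrix}
$$

through its two Schur complements yields

$$
r+n_+(N-sJ)=n_+(A-s)+n_+(B+s)+n_+(F_A+F_B). \tag{4.2}
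$$

By our assumption, for every $\gamma$ and $k$, at least one of the numbers

$$
\lambda_k(\bar A(\alpha+\gamma))-s,\qquad \lambda_{n+r+1-k}(\bar B(\beta-\gamma))+s
$$

is positive. Thus

$$
n_+\big(\bar A(\alpha+\gamma)-s\big)+n_+\big(\bar B(\beta-\gamma)+s\big)\ge n+r. \tag{4.3}
$$

Choose $\gamma=F_B$. The Schur complements of the trailing blocks in (4.3) are then $F_A+F_B$ and $0$. So the left side of (4.3) equals the right side of (4.2), and $n_+(N-sJ)\ge n$. By continuity, $\lambda_n(N-sJ)\ge0$ for every real $s$. Lemma 4.1 and (4.1) complete the proof of the identity.

For the computation, test whether $\Gamma\succ0$ and $\lambda_n(N-sJ)\ge0$ for all $s$. We have shown that this test succeeds when the optimal value is positive, and that success implies the value is nonnegative. The inertia of $N-sJ$ is constant on each interval cut out by the real roots of the nonzero polynomial $\det(N-sJ)$. One rational point per interval therefore suffices, and the test takes polynomial time. Bisection on the shift of $\bar A(\alpha)$ finishes the proof. $\square$

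## References

1. K. Anstreicher, X. Chen, H. Wolkowicz and Y. Yuan, *Strong duality for a trust-region type relaxation of the quadratic assignment problem*, Linear Algebra Appl. **301** (1999), 121–136.
2. K. Anstreicher and H. Wolkowicz, *On Lagrangian relaxation of quadratic matrix constraints*, SIAM J. Matrix Anal. Appl. **22** (2000), 41–55.
3. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
4. R. Bhatia, *Matrix Analysis*, Springer, 1997.
5. Y. Bilu and N. Linial, *Are stable instances easy?*, Combin. Probab. Comput. **21** (2012), 643–660.
6. Y. Chen and Y. Xia, *A rank-one linear term makes orthogonal trace minimization NP-hard*, arXiv:2612.06647.
7. D. Cifuentes, S. Agarwal, P. A. Parrilo and R. R. Thomas, *On the local stability of semidefinite relaxations*, Math. Program. **193** (2022), 629–663.
8. R. J. Duffin, *A minimax theory for overdamped networks*, J. Rational Mech. Anal. **4** (1955), 221–233.
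9. L. Eldén and H. Park, *A Procrustes problem on the Stiefel manifold*, Numer. Math. **82** (1999), 599–619.
10. I. Gohberg, P. Lancaster and L. Rodman, *Matrices and Indefinite Scalar Products*, Birkhäuser, 1983.
11. S. W. Hadley, F. Rendl and H. Wolkowicz, *A new lower bound via projection for the quadratic assignment problem*, Math. Oper. Res. **17** (1992), 727–739.
12. K. S. K. Iyengar, *Note on an inequality*, Math. Student **6** (1938), 75–76.
13. S. E. Karisch, F. Rendl and H. Wolkowicz, *Trust regions and relaxations for the quadratic assignment problem*, in Quadratic Assignment and Related Problems, DIMACS Ser. Discrete Math. Theoret. Comput. Sci. **16**, AMS, 1994.
14. C.-K. Li and N.-S. Sze, *Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations*, Proc. Amer. Math. Soc. **136** (2008), 3013–3023.
15. J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput. **4** (1983), 553–572.
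16. F. Rendl and H. Wolkowicz, *A semidefinite framework for trust region subproblems with applications to large scale minimization*, Math. Program. **77** (1997), 273–299.
17. K. Shu, *The unbalanced Procrustes problem is NP-hard*, arXiv:2612.01913.
18. T. Tang, Y. Khoo, Z. Lai and L.-H. Lim, *Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time*, arXiv:2611.37748.
19. Y. Wang and S. Zheng, *The converse of Weyl's eigenvalue inequality*, arXiv:1910.02627.
20. H. Wolkowicz, *A note on lack of strong duality for quadratic problems with orthogonal constraints*, European J. Oper. Res. **143** (2002), 356–364.
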